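# Optimal Rank of High-Order Pooling for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The CP layer of Hua, Rabusseau and Tang pools node features by multiplying affine functions of them. Their main theorem says that it can compute every permutation-invariant multilinear polynomial, but does not bound the rank needed. We determine this rank. For maps of degree $p$ from $k$ vectors in $\mathbb R^F$ to $\mathbb R^d$, the rank
$$(1+o(1))\,(k-p+1)\,\frac{d}{F+d}\binom{F+p-1}{p}$$
is sufficient for every target and necessary for almost every target. This holds for $3\le p=o(F)$, uniformly in $k\ge p$ and $d\ge1$. It exceeds the parameter count by the factor $k-p+1$, and piecewise smooth activations cannot lower it. We also show that the known rank $Fk$ for sum pooling is optimal, and that a linear layer serving all neighborhood sizes up to $K$ needs, in general, rank quadratic in $K$.

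## 1 Introduction

A graph neural network (GNN) repeatedly compresses the features in a neighborhood into one vector. Sums and means do this cheaply, but they contain no products between different nodes. Hua, Rabusseau and Tang [1] introduced the CP layer to supply such products. It is a symmetric CANDECOMP/PARAFAC (CP) decomposition of a weight tensor, and its cost is proportional to the rank of the decomposition.

Theorem 1 of [1] shows that every permutation-invariant multilinear polynomial is computed by a CP layer of some rank. Theorem 2 of [1] gives rank $Fk$ for the sum of $k$ vectors in $\mathbb R^F$. General results on tensors [2, 3] give a rank of order $\binom{F+k}{k}/F$ for every scalar target. That bound treats all $k$ nodes as interacting at once, whereas a target often couples only $p$ nodes at a time, with $p$ much smaller than $k$. The number of coefficients of such a target does not depend on $k$. How does its rank depend on $k$?

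For scalar targets of fixed degree $p\ge3$, parameter counting gives a lower bound of order $F^{p-1}$. The apolarity bounds of [6, 7] grow with $k$, but they reach at most order $kF^{\lfloor p/2\rfloor}$. We show that the true order is $kF^{p-1}$. We also find the leading constant, for every neighborhood size and every output dimension.

**Summary of Contributions** Theorem 1 strengthens the universality theorem of [1] with asymptotically matching bounds on the rank. Its main new part is the lower bound, which holds for all values of the parameters. Theorem 2 extends that bound to nonlinear activations and smooth readouts. Theorem 3 gives exact ranks for explicit targets, including the sum. Theorem 4 treats a single layer shared by neighborhoods of different sizes.

## 2 Preliminaries

### 2.1 Notation

All vector spaces are real. The input features are $x_1,\dots,x_k\in\mathbb R^F$, and the output lies in $\mathbb R^d$. Standard basis vectors are written $\mathbf e_c$. We put
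$$N_j=\binom{F+j-1}{j}.$$
"Almost every" refers to Lebesgue measure.

### 2.2 Tensors and CP Decomposition

Let $\mathrm{Sym}^j$ be the space of symmetric tensors of order $j$ on $\mathbb R^F$. It has dimension $N_j$ and is spanned by the powers $w^{\otimes j}$. We may identify it with the forms of degree $j$, so that $w^{\otimes j}$ is the $j$-th power of a linear form.

Put $V_j=\mathrm{Sym}^j\otimes\mathbb R^d$. Let $\rho_j$ be the least $R$ such that every element of $V_j$ has a partially symmetric CP decomposition $\sum_{r=1}^R w_r^{\otimes j}\otimes m_r$.

### 2.3 Pooling Functions and the CP Layer

A *multilinear polynomial* in the sense of [1] is a map $f:(\mathbb R^F)^k\to\mathbb R^d$ that is affine in each argument. If it is permutation-invariant, it has a unique expansion
$$f(x_1,\dots,x_k)=\sum_{j=0}^k\ \sum_{i_1<\dots<i_j}T_j(x_{i_1},\dots,x_{i_j}),\qquad T_j\in V_j .$$
We call such a map a *target*. Its degree is the largest $j$ with $T_j\ne0$. The targets of degree at most $p$ form a vector space $\Pi_p$.

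A *CP layer of rank $R$* computes
$$\sigma'\Big(\sum_{r=1}^R m_r\,\sigma(P_r)\Big),\qquad P_r=\prod_{i=1}^k(b_r+w_r\cdot x_i),$$
where $\sigma'$ acts componentwise. We call $(b_r,w_r,m_r)\in\mathbb R\times\mathbb R^F\times\mathbb R^d$ a *unit*. The layer is *linear* if both activations are the identity. A linear layer computes the target with
$$T_j=\sum_{r=1}^R b_r^{\,k-j}\,w_r^{\otimes j}\otimes m_r\qquad(0\le j\le k).\tag{1}$$

**Definition 1.** The rank $\operatorname{rk}f$ is the least rank of a linear CP layer that computes $f$ up to an additive constant.

One more unit, with $b=1$ and $w=0$, corrects the constant. In a layer attaining $\operatorname{rk}f$, every $w_r$ is nonzero.

## 3 Meaning of Low Degree for a CP Layer

By (1), a unit with nonzero $w$ and $m$ always creates interactions of order $k$. A layer computing a target of degree $p$ therefore has two tasks. It must produce $T_1,\dots,T_p$, and it must cancel its own interactions of orders $p+1,\dots,k$.

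Counting the coefficients of the target measures only the first task. Counting all the equations in (1) does not give a lower bound either, because special configurations of units satisfy many of them at once. Our results show that, asymptotically, each of the $k-p$ cancellations costs as much as producing $T_p$.

## 4 Rank of the CP Layer

### 4.1 Motivation and Method

Cancellation can be arranged by interpolation along lines. Fix $1\le j\le k$ and distinct nonzero numbers $t_0,\dots,t_{k-j}$. The Vandermonde system
$$\sum_i c_it_i^{\,j}=1,\qquad \sum_i c_it_i^{\,l}=0\quad(j<l\le k)\tag{2}$$
has a solution. The $k-j+1$ units $(1,t_iw,c_im)$ then contribute $w^{\otimes j}\otimes m$ in order $j$ and nothing in higher orders. We match the orders $p,p-1,\dots,1$ in turn, each time subtracting what has already been built. This gives
$$\operatorname{rk}f\le\sum_{j=1}^p(k-j+1)\rho_j\qquad(f\in\Pi_p).\tag{3}$$

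To show that no other arrangement does much better, we study infinitesimal changes of the weights. Some changes vary $T_p$ while preserving all the cancellations. We construct a linear operator that moves such a change up by one order. Its iterates give $k-p+1$ independent copies of $V_p$ inside the tangent space of the weights, which has dimension $R(F+d)$.

### 4.2 Theoretical Analysis

For $1\le p\le k$, define
$$D=\sum_{j=1}^pN_j+(k-p)N_p,\qquad B=\frac{dD}{F+d},\qquad B_0=(k-p+1)\frac{dN_p}{F+d}.$$
Note that $B_0\le B$. All proofs are in the appendices.

**Theorem 1.** *Let $F,d\ge1$ and $1\le p\le k$.*

*(a) Almost every $f\in\Pi_p$ has $\operatorname{rk}f\ge B$.*

*(b) Every $f\in\Pi_p$ has $\operatorname{rk}f\le D=(1+F/d)B$. If $p\le F$, then also $\operatorname{rk}f\le45B_0$.*

*(c) For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, such that if $3\le p\le\delta F$, then every $f\in\Pi_p$ has $\operatorname{rk}f\le(1+\varepsilon)B_0$.*

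Parts (a) and (c) give the formula in the abstract. For hidden layers with $d=F$, parts (a) and (b) determine the worst-case rank within a factor of two, with no restriction on $k$ or $p$. For example, take $F=d=32$, $k=6$ and $p=2$. Parameter counting suggests rank $280$, but almost every target needs at least $1336$, and $2672$ always suffices.

The condition $p\ge3$ in (c) is needed. For $p=k=2$ and $d=1$, a nondegenerate $T_2$ requires rank at least $F$, while $B_0=F/2$.

The layer used in [1] has the activations $\tanh$ and ReLU. The next theorem shows that activations of this kind never reduce the rank of a target.

**Theorem 2.** *Let $f$ be a target and let $\Omega\subset\mathbb R^F$ be nonempty and open. Suppose that $f$ agrees on $\Omega^k$ with either*

*(a) a CP layer of rank $R$ whose activations are $C^k$ outside finite sets, or*

*(b) $\Psi(P_1,\dots,P_R)$ for some $C^k$ readout $\Psi:\mathbb R^R\to\mathbb R^d$.*

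*Then $R\ge\operatorname{rk}f$.*

The method behind Theorem 1(a) also applies to explicit targets.

**Theorem 3.** *Let $f\in\Pi_p$. Suppose that the $d$ coordinates of $f-T_0$ span a space of dimension $n_1$, and that those of $T_p$ span a space of dimension $n_2$. Then*
$$\operatorname{rk}f\ge n_1+(k-p)n_2 .$$
*In particular, for every matrix $A$, the target $A\sum_ix_i$ has rank exactly $k\operatorname{rank}A$. If $d\ge\binom{F+p}{p}-1$, the largest rank in $\Pi_p$ is exactly $D$.*

Thus the rank $Fk$ in Theorem 2 of [1] cannot be improved, even with the activations allowed in Theorem 2 above.

So far $k$ has been fixed. On an irregular graph, the same weights serve neighborhoods of many sizes. Consider a *family* $(f_1,\dots,f_K)$, where $f_k$ is a target on $k$ inputs of degree at most $p$. Its rank is the least rank of one linear CP layer that computes every $f_k$ up to a constant. At most $K$ further units with $w=0$ correct these constants.

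**Theorem 4.** *Let $1\le p\le K$ and put $B'=\binom{K-p+2}{2}\frac{dN_p}{F+d+1}$.*

*(a) Every family has finite rank, and almost every family has rank at least $B'$.*

*(b) For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, such that if $3\le p\le\delta F$, then every family has rank at most $(2+\varepsilon)B'$.*

*(c) The family of sums has rank exactly $FK$. The family of means has rank between $F\lfloor (K+1)^2/4\rfloor$ and $FK\lceil K/2\rceil$.*

Sum and mean pooling therefore cost the same on regular graphs, but differ by a factor of order $K$ when all sizes up to $K$ occur.

## 5 Related Work and Discussion

**Pooling and Universality** The CP layer and its universality are due to [1]. Width lower bounds for sum-based architectures appear in [10, 11]. Those results concern a different pooling operation and other classes of targets.

**Upper Bounds on Tensor Rank** Alexander and Hirschowitz [2] found the generic rank of symmetric tensors. Blekherman and Teitler [3] bounded the maximum real rank by twice the generic rank. Together with classical interpolation, these results make Theorem 1(b) routine.

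Buczyński and Michałek [4] removed the factor two asymptotically for three-way tensors without symmetry, using decompositions of zero with surjective differential. Lemma 5(b) below is a partially symmetric analogue, which we use as a tool. Its proof combines their criterion with the stationarity argument of Ådlandsvik and Nenashev, in the form given by Taveira Blomenhofer and Casarotti [5]. These works concern unrestricted tensors, which correspond to $k=p$ here.

**Lower Bounds on Tensor Rank** A scalar target of degree $p$ corresponds to a form of degree $k$ in $F+1$ variables that is divisible by $x_0^{k-p}$. Apolarity gives the complex ranks of monomials [6] and of some collections of monomials [8]. The closest precedent for our factor $k-p+1$ is [7, Proposition 4.4]: the form $x_0^a(x_1^p+\dots+x_F^p)$ has complex rank $(a+1)F$ when $F,p\ge2$ and $a+1\ge p$.

The general bound of [7] never exceeds the dimension of the space of all partial derivatives of the form. For fixed $p$, that dimension is $O(kF^{\lfloor p/2\rfloor})$. Our Lemma 1 is a Hankel-rank argument, related to these bounds and familiar from realization theory [9]. The improvement comes from applying it to the tangent space of the weights.

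## 6 Conclusion and Future Work

For $3\le p=o(F)$, the worst-case rank of degree-$p$ pooling is asymptotically $k-p+1$ times the parameter count. We have not found the sharp constant for $p=2$ or in Theorem 4. We have also not found the order of growth when both $p\gg F$ and $d\ll F$.

Our lower bounds concern exact computation by the CP layer alone, without the additional sum-pooling branch used in the experiments of [1]. Approximation behaves differently. The single unit $(1,\eta w,\eta^{-p}m)$ produces $w^{\otimes p}\otimes m$ with errors $O(\eta)$ in higher orders, so large weights can replace exact cancellation. The trade-off between rank, accuracy and weight size remains to be determined.

## A Proof of Theorem 1

### A.1 The Lower Bound

We begin with two lemmas.

**Lemma 1.** *Let $J=(J_1,\dots,J_n)$ be commuting endomorphisms of a finite-dimensional space $E$. Let $L$ be a linear map on $E$, and let $Y\subset E$ be a subspace with $Lq(J)Y=0$ for all monomials $q$ of degree less than $a$. For $1\le s\le a$, form the block matrix*
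$$H_s=\big(Lq'(J)q(J)|_Y\big)_{q',q},$$
*where $q'$ ranges over the monomials of degree $a-s$ and $q$ over those of degree $s$. Then*
$$\dim E\ge\dim Y+\sum_{s=1}^a\operatorname{rank}H_s .$$

*Proof.* Let $E_s$ be the sum of the spaces $q(J)Y$ with $\deg q\le s$, so that $E_0=Y$. The linear map $\xi\mapsto(Lq'(J)\xi)_{\deg q'=a-s}$ vanishes on $E_{s-1}$. Its image on $E_s$ contains the image of $H_s$. Hence $\dim E_s-\dim E_{s-1}\ge\operatorname{rank}H_s$. Sum over $s$. ∎

Fix $z\in\mathbb R^F\setminus\{0\}$. Let $\mathcal A_n$ be the affine space of $R$-tuples $(u_r,w_r,m_r)\in\mathbb R^n\times\mathbb R^F\times\mathbb R^d$ with $z\cdot w_r=1$. Its tangent space $E$ has dimension $R(F+d+n-1)$. For a polynomial $q$ in $n$ variables, define $\mu[q]:\mathcal A_n\to V_p$ by
$$\mu[q]=\sum_rq(u_r)\,w_r^{\otimes p}\otimes m_r .$$

**Lemma 2.** *At each point of $\mathcal A_n$ there are commuting endomorphisms $J_1,\dots,J_n$ of $E$ such that $\mathrm d\mu[q]=\mathrm d\mu[1]\circ q(J)$ for every $q$.*

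*Proof.* We work with each $r$ separately and omit the index. For a polynomial $g$, put
$$J_g(\dot u,\dot w,\dot m)=\big(g(u)\dot u,\ g(u)\dot w,\ g(u)\dot m+\mathrm dg(\dot u)\,m\big).$$
This preserves the condition $z\cdot\dot w=0$. The product rule gives $J_gJ_h=J_{gh}$.

Let $\phi(w,m)=w^{\otimes p}\otimes m$. Since $\phi$ is linear in $m$, for $\xi=(\dot u,\dot w,\dot m)$ we have
$$\mathrm d\phi(J_g\xi)=g(u)\,\mathrm d\phi(\xi)+\mathrm dg(\dot u)\,\phi=\mathrm d(g\phi)(\xi).$$
Take for $J_1,\dots,J_n$ the operators belonging to the $n$ coordinate functions. ∎

We also use the following standard fact. A real algebraic set is a finite union of smooth submanifolds [12, §2.9], so Sard's theorem gives:

**(S)** *If a polynomial map $\tau$ sends a real algebraic set $\Theta$ to a set of positive measure, then some smooth submanifold contained in $\Theta$ has a tangent space $Y$ on which $\mathrm d\tau$ is surjective.*

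*Proof of Theorem 1(a).* Put $a=k-p$. Suppose that a linear layer of rank $R$, with all $w_r\ne0$, computes an element of $\Pi_p$. Choose $z\in\mathbb Q^F$ such that every $\lambda_r=z\cdot w_r$ is nonzero. Replacing each unit by $(b_r/\lambda_r,\ w_r/\lambda_r,\ \lambda_r^km_r)$ does not change the function. We may therefore regard the layer as a point of $\mathcal A_1$, with $u_r=b_r$.

For $0\le i\le a$, equation (1) shows that $\mu[u^i]$ is the contraction of $T_{k-i}$ with $z$ in $a-i$ modes. Let $\Theta\subset\mathcal A_1$ be the algebraic set where $T_{p+1}=\dots=T_k=0$. On $\Theta$ we have
$$\mu[u^i]=0\quad(i<a),\qquad\mu[u^a]=T_p.\tag{4}$$

Suppose that $\tau=(T_1,\dots,T_p)$ sends $\Theta$ to a set of positive measure, and take $Y$ from (S). Then:

- $\dim Y\ge d\sum_{j=1}^pN_j$;
- $\mathrm d\mu[u^i]$ vanishes on $Y$ for $i<a$;
- $\mathrm d\mu[u^a]$ maps $Y$ onto $V_p$.

Apply Lemma 1 with $L=\mathrm d\mu[1]$ and the operator from Lemma 2. Each $H_s$ equals $\mathrm d\mu[u^a]|_Y$ and has rank $dN_p$. Hence
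$$R(F+d)\ge d\sum_{j=1}^pN_j+a\,dN_p=dD .$$

So $\tau(\Theta)$ is null whenever $R<B$. There are only countably many pairs $(z,R)$, and $T_0$ does not affect the rank. The targets with $\operatorname{rk}f<B$ therefore form a null set. ∎

### A.2 The Upper Bounds

The group $G=GL_F(\mathbb R)\times GL_d(\mathbb R)$ acts irreducibly on $V_j$. The next lemma is the stationarity argument of [5]. We include a proof over the reals.

**Lemma 3.** *If $U\subset V_j$ has dimension $u\ge1$, then $V_j$ is a sum of at most $dN_j/u+u$ translates $gU$ with $g\in G$.*

*Proof.* Let $\Delta_t$ be the largest dimension of a sum of $t$ translates. Call a tuple of elements of $G$ *general* if, for every $t$, any $t$ of its translates have a sum of dimension $\Delta_t$. General tuples of a given length form a nonempty Zariski-open set. For a general tuple,
$$\kappa_t:=\dim\big(g_0U\cap(g_1U+\dots+g_tU)\big)=u+\Delta_t-\Delta_{t+1}.$$
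This sequence is nondecreasing and bounded by $u$.

Put $t_0=\lfloor dN_j/u\rfloor$. A sum of $t_0+1$ translates cannot be direct, so $\kappa_{t_0}\ge1$. Hence $\kappa_t=\kappa_{t+1}\ge1$ for some $t$ with $t_0\le t<t_0+u$.

Take a general tuple $(g_0,\dots,g_t,h_1,\dots,h_t)$, and put
$$I=g_0U\cap\sum_{i=1}^tg_iU,\qquad S=\sum_{i=1}^th_iU .$$
In the definition of $I$, replace $g_1,\dots,g_t$ by $h_1,\dots,h_t$ one at a time. Two successive intersections have dimension $\kappa_t$ and lie in a common intersection of dimension $\kappa_{t+1}=\kappa_t$. They are therefore equal, and so $I\subset S$.

The tuple remains general when every $h_i$ is replaced by $\gamma^{-1}h_i$, for $\gamma$ in a Zariski-open neighborhood of the identity. Thus $\gamma I\subset S$ for these $\gamma$, and by Zariski density for all $\gamma\in G$. Since $I\ne0$, irreducibility gives $S=V_j$. ∎

**Lemma 4.** *For each $\eta>0$ there are constants $n$ and $C$ with the following property. For every $j\ge3$ there is a relation $\sum_{i=1}^{s'}c_i\ell_i^{\,j}=0$ among powers of linear forms in $n$ variables, and an integer $1\le s\le s'$, such that*

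- *$s\le Cj$ and $s'\le(1+\eta)s$;*
- *$c_1,\dots,c_s$ are nonzero;*
- *$\ell_1^{\,j-1},\dots,\ell_s^{\,j-1}$ are linearly independent.*

*Proof.* If $j\ge2/\eta$, take $s'=j+2$ pairwise nonproportional linear forms in two variables, and put $s=j$. By Vandermonde's determinant, their $j$-th powers satisfy a relation with no zero coefficient, and any $j$ of their $(j-1)$-th powers are independent.

Only finitely many $j$ remain. For these, use variables $y_1,\dots,y_n$ and the $s=\binom n{j-1}$ forms $\ell_S=\sum_{i\in S}y_i$ with $|S|=j-1$. The monomial $\prod_{i\in S}y_i$ occurs in $\ell_S^{\,j-1}$ and in no other of these powers, so the powers are independent.

The form $h=\sum_S\ell_S^{\,j}$ is symmetric. It is therefore a linear combination of products of power sums $\sum_iy_i^l$, indexed by the partitions of $j$. Each product has at most $\lfloor j/2\rfloor$ factors with $l\ge2$. Expanding these factors gives at most $n^{\lfloor j/2\rfloor}$ products of $j$ linear forms. By polarization, each of those is a combination of at most $2^j$ $j$-th powers.

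So $h$ is a combination of $O_j(n^{\lfloor j/2\rfloor})$ powers. Subtracting this expression from $\sum_S\ell_S^{\,j}$ gives the relation. Since $\lfloor j/2\rfloor<j-1$ for $j\ge3$, one sufficiently large $n$ gives $s'\le(1+\eta)s$ for all the remaining $j$. Finally, choose $C\ge1$ to cover these finitely many values of $s$. ∎

**Lemma 5.** *(a) For all $F,d,j\ge1$, we have $\rho_j\le5dN_j/(F+d)$.*

*(b) For every $\varepsilon>0$ there is $F_0$ such that $\rho_j\le(1+\varepsilon)dN_j/(F+d)$ for all $F\ge F_0$, $j\ge3$ and $d\ge1$.*

*Proof.* (a) A basis of powers gives $\rho_j\le N_j$.

By [2], the generic complex rank $g$ of forms of degree $j$ in $F$ variables is $\lceil N_j/F\rceil$, with these exceptions: $g=F$ for $j=2$, and $g$ is larger by one for $(F,j)=(3,4),(4,4),(5,4),(5,3)$. In every case $g\le2N_j/F$. By [3, Theorems 2 and 3], every real form is a real linear combination of at most $2g$ powers.

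Treating the outputs separately gives $\rho_j\le4dN_j/F$. Finally, $\min(1,4d/F)\le5d/(F+d)$.

(b) If $d\ge F^2$, then $\rho_j\le N_j\le(1+1/F)\,dN_j/(F+d)$, which suffices. Assume $d\le F^2$. Fix $\eta>0$, take the relation of Lemma 4, and let $F>\max(n,4)$.

Consider the map $(w_i,m_i)_{i\le s'}\mapsto\sum_iw_i^{\otimes j}\otimes m_i$ at the point $(\ell_i,c_i\mathbf e_1)_i$. Its value there is zero. The image of its differential contains
$$\ell_i^{\,j-1}y_t\otimes\mathbf e_1\quad(i\le s,\ n<t\le F),\qquad\ell_i^{\,j}\otimes\mathbf e_c\quad(i\le s,\ c\le d).$$
The powers $\ell_1^{\,j},\dots,\ell_s^{\,j}$ are independent, as one sees by differentiating in a direction on which no $\ell_i$ vanishes. The two displayed families have different degrees in $y_{n+1},\dots,y_F$. Together they therefore span a space $U$ of dimension $u=s(F+d-n)$.

Translate this point by the group elements given by Lemma 3, and concatenate the translates. We obtain a decomposition of zero, with at most $s'(dN_j/u+u)$ terms, at which the differential is surjective.

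As in [4, Lemma 2.1], sums of this length cover a neighborhood of zero, by the submersion theorem. Scaling the $m_i$ shows that they cover all of $V_j$. Hence
$$\frac{\rho_j}{dN_j/(F+d)}\le(1+\eta)\Big(\frac F{F-n}+\frac{s^2(F+d)^2}{dN_j}\Big).$$

For $1\le d\le F^2$ we have $(F+d)^2/d\le4F^2$. For $F\ge5$ and $j\ge3$,
$$\frac{N_{j+1}}{N_j}=\frac{F+j}{j+1}\ge\frac{(j+1)^2}{j^2},$$
so $N_j/j^2\ge N_3/9\ge F^3/54$. Since $s\le Cj$, the last fraction in the bound is at most $216C^2/F$. Choose $\eta$ small and then $F_0$ large. ∎

*Proof of Theorem 1(b) and (c).* Choose $w_1,\dots,w_{N_p}$ whose $p$-th powers form a basis of $\mathrm{Sym}^p$. Contraction with a nonzero vector is surjective, so their $j$-th powers span $\mathrm{Sym}^j$ for every $j\le p$.

The scalar unit with $b=1$ and $w=tw_s$ has the tensors $(t^jw_s^{\otimes j})_{j=1}^k$. As $t$ and $s$ vary, these vectors span
$$\bigoplus_{j=1}^k\operatorname{span}\{w_s^{\otimes j}:s\le N_p\}.$$
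This space has dimension at most $D$, and it contains the tensors of every coordinate of $f-T_0$. Choosing a basis among the units gives $\operatorname{rk}f\le D$.

For the other bounds we use (3), together with
$$\frac{N_{j-1}}{N_j}=\frac j{F+j-1},\qquad k-(p-i)+1\le(1+i)(k-p+1).$$
If $p\le F$, the ratio is at most $2/3$ for $2\le j\le p$. Lemma 5(a) gives
$$\operatorname{rk}f\le5B_0\sum_{i\ge0}(1+i)(2/3)^i=45B_0 .$$

If $3\le p\le\delta F$, the ratio is at most $\delta$, and $F\ge3/\delta$. For small $\delta$, we can apply Lemma 5(b) with $\varepsilon/2$ to the term $j=p$, and Lemma 5(a) to the other terms. This gives
$$\operatorname{rk}f\le B_0\Big(1+\frac\varepsilon2+5\sum_{i\ge1}(1+i)\delta^i\Big)\le(1+\varepsilon)B_0$$
once $\delta$ is small enough in terms of $\varepsilon$. ∎

## B Proof of Theorem 2

*Proof.* We first find $\bar x\in\Omega$ such that, near $(\bar x,\dots,\bar x)$, the target is a $C^k$ function $\Psi$ of $P=(P_r)_r$. In case (b), any $\bar x$ will do.

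In case (a), absorb the constant units into $\Psi$ and discard the constant coordinates of $f$. Each remaining $P_r(x,\dots,x)$ is a nonconstant polynomial in $x$. So is each remaining coordinate of
$$f(x,\dots,x)=\sum_j\binom kjT_j(x,\dots,x).$$
We can therefore choose $\bar x\in\Omega$ with two properties:

- no $P_r(\bar x,\dots,\bar x)$ is an exceptional point of $\sigma$;
- no coordinate of $f(\bar x,\dots,\bar x)$ is the value of $\sigma'$ at an exceptional point of $\sigma'$.

Both activations are then $C^k$ near the points where they are evaluated.

Translate $\bar x$ to $0$. This changes only the $b_r$ in a layer, so it preserves $\operatorname{rk}f$. Let $M$ be the Jacobian of $\Psi$ at $P(0)$, and put
$$g=f-f(0)-M\big(P-P(0)\big).$$
This is a target with zero constant term. Call its tensors $G_1,\dots,G_k$. By Taylor's theorem,
$$g=Q\big(P-P(0)\big)+o\big(|P-P(0)|^k\big),$$
where $Q$ is a polynomial map with no constant or linear terms.

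Fix $v\in\mathbb R^F$ and set $x_i=t_iv$. Let $e_j(t)$ be the elementary symmetric polynomials in $t_1,\dots,t_k$. For some vectors $c_j$ we have
$$P-P(0)=\sum_{j=1}^kc_je_j(t),\qquad g=\sum_{j=1}^kG_j(v,\dots,v)\,e_j(t).$$
The polynomial
$$\sum_jG_j(v,\dots,v)\,e_j-Q\Big(\sum_jc_je_j\Big)$$
is thus $o(|t|^k)$, so its homogeneous parts of degree at most $k$ in $t$ vanish.

The $e_j$ are algebraically independent, and $e_j$ has degree $j\le k$. When this polynomial is written in $e_1,\dots,e_k$, the coefficient of the monomial $e_j$ must therefore be zero. That coefficient is $G_j(v,\dots,v)$, because $Q$ has no linear terms.

Since $v$ was arbitrary and $G_j$ is symmetric, every $G_j$ is zero. Hence $f$ equals $MP$ up to a constant, and $MP$ is a linear CP layer of rank at most $R$. ∎

## C Proof of Theorem 3

*Proof.* Take a layer of rank $R=\operatorname{rk}f$ and normalize it as in Appendix A.1, so that (4) holds with $a=k-p$. Put
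$$E=\mathbb R^R,\qquad J=\operatorname{diag}(b_r),\qquad L(c)=\sum_rc_rw_r^{\otimes p}.$$
Let $Y$ be the row space of the matrix with columns $m_r$.

The map $LJ^i$ sends the rows to the coordinates of $\mu[u^i]$. Hence $LJ^iY=0$ for $i<a$, and $\dim LJ^aY=n_2$. The map $c\mapsto\sum_rc_r(P_r-P_r(0))$ sends the rows to the coordinates of $f-T_0$, so $\dim Y\ge n_1$. Lemma 1 gives $R\ge n_1+an_2$.

For $A\sum_ix_i$ we have $p=1$ and $n_1=n_2=\operatorname{rank}A$. Applying (2) to each term of a rank decomposition of $A$ attains the bound.

Finally, suppose that $d\ge\binom{F+p}p-1=\sum_{j=1}^pN_j$. Choose $f$ whose coordinates span all scalar targets of degree at most $p$ with zero constant term. Then $n_1=\sum_{j=1}^pN_j$ and $n_2=N_p$, so $\operatorname{rk}f\ge D$. Theorem 1(b) gives the matching upper bound. ∎

## D Proof of Theorem 4

*Proof.* Write $T_j^{(k)}$ for the tensors of $f_k$, and put $a=K-p$.

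*Upper bounds.* Suppose that the family has degree at most $j$. Choose distinct numbers $\beta_0,\dots,\beta_{K-j}$ and solve the Vandermonde system
$$T_j^{(k)}=\sum_s\beta_s^{\,k-j}S_s\qquad(j\le k\le K)\tag{5}$$
for $S_s\in V_j$. Decompose each $S_s$ into at most $\rho_j$ terms $w^{\otimes j}\otimes m$. For each term, use the units $(\beta_s,t_iw,c_im)$, where the $t_i$ and $c_i$ solve (2) with $K$ in place of $k$.

By (1), subtracting these units leaves a family of degree at most $j-1$. Every family of degree at most $p$ therefore has rank at most
$$\sum_{j=1}^p(K-j+1)^2\rho_j .$$
Let $3\le p\le\delta F$. The estimate at the end of Appendix A.2, with $(1+i)^2$ in place of $1+i$, bounds this sum by
$$(1+o(1))(a+1)^2\frac{dN_p}{F+d}\qquad\text{as }\delta\to0,$$
uniformly in the other parameters. Since $(a+1)^2\le2\binom{a+2}2$ and $F\ge3/\delta$, part (b) follows.

For sums, $T_1^{(k)}$ is the identity matrix $I_F$. Equation (5) holds with the single node $\beta=1$, which gives rank at most $FK$. Theorem 3 with $k=K$ gives equality.

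For means,
$$T_1^{(k)}=\frac1kI_F=\Big(\int_0^1\beta^{k-1}\,\mathrm d\beta\Big)I_F .$$
Gaussian quadrature with $\lceil K/2\rceil$ nodes is exact in degrees up to $K-1$. So (5) holds with that many nodes, which gives rank at most $FK\lceil K/2\rceil$.

*Lower bounds.* Take a layer of rank $R$ computing the family, with all $w_r\ne0$. Choose $z\in\mathbb Q^F$ such that every $\lambda_r=z\cdot w_r$ is nonzero. Define a point of $\mathcal A_2$ by
$$u_r=(\alpha_r,\zeta_r)=\Big(\frac{b_r}{\lambda_r},\frac1{\lambda_r}\Big),\qquad\tilde w_r=\frac{w_r}{\lambda_r},\qquad\tilde m_r=\lambda_r^Km_r .$$
For $i+l\le a$,
$$\mu[\alpha^i\zeta^l]=\sum_rb_r^{\,i}\lambda_r^{\,a-i-l}\,w_r^{\otimes p}\otimes m_r .$$
By (1), this is the contraction of $T^{(K-l)}_{K-l-i}$ with $z$ in $a-i-l$ modes. Hence
$$\mu[\alpha^i\zeta^l]=0\quad(i+l<a),\qquad\mu[\alpha^i\zeta^{a-i}]=T_p^{(p+i)}\quad(0\le i\le a).\tag{6}$$

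Let $\Theta\subset\mathcal A_2$ be defined by the first group of equations in (6). Put $\tau=(\mu[\alpha^i\zeta^{a-i}])_{i=0}^a$, with values in $V_p^{a+1}$. If $\tau(\Theta)$ has positive measure, take $Y$ from (S) and apply Lemmas 1 and 2.

We have $\dim Y\ge(a+1)dN_p$. Each block column of $H_s$ consists of $a-s+1$ distinct components of the surjective map $\mathrm d\tau|_Y$. So $\operatorname{rank}H_s\ge(a-s+1)dN_p$, and
$$R(F+d+1)\ge\sum_{s=0}^a(a-s+1)\,dN_p=\binom{a+2}2dN_p .$$
Thus $\tau(\Theta)$ is null when $R<B'$. Taking the countable union over $z$ and $R$ proves (a).

For means, $p=1$ and $a=K-1$. Apply Lemma 1 with
$$E=\mathbb R^R,\qquad J_1=\operatorname{diag}(\alpha_r),\qquad J_2=\operatorname{diag}(\zeta_r),\qquad L(c)=\sum_rc_r\tilde w_r,$$
and with $Y$ the row space of the matrix with columns $\tilde m_r$. By (6), the hypothesis of the lemma holds and the $F$ rows are independent. In the basis they form,
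$$H_s=\Big(\frac1{i+i'+1}\Big)_{0\le i'\le a-s,\ 0\le i\le s}\otimes I_F .$$
Rectangular Hilbert matrices have full rank. Therefore
$$R\ge F\sum_{s=0}^a\big(\min(s,a-s)+1\big)=F\Big\lfloor\frac{(K+1)^2}4\Big\rfloor,$$
which completes the proof of (c). ∎
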